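# Random Projections and Additive Noise Are the Optimal Feature-wise Mechanisms for Private Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Showkatbakhsh, Karakus and Diggavi compared two ways of releasing a data matrix for linear regression under mutual-information differential privacy (MI-DP): additive noise, and a random projection followed by noise. Both process each feature separately. We ask whether any other mechanism with this property, linear or not, does better. When shared randomness is public, none does to leading order, constant included. For many users, many features and small $\epsilon$, the optimal excess relative error is $d(1+r)^2/((2^{2\epsilon}-1)\sigma_{\min}^2(X))$, where $r$ is the ratio of the norm of the fit to that of the residual. Under a variance-constrained form of MI-DP we find the trade-off at every privacy level. Projection is optimal below an explicit threshold, and additive noise above it.

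## I. Introduction

The features of a database are often collected by different parties, none of which may show its column to the others. A private release must then be produced one feature at a time. Regression depends on the correlations between features, which no party can compute, so it is not clear what each party should publish.

Showkatbakhsh, Karakus and Diggavi [1] studied the releases $X+\sigma N$ and $SX+\sigma N$ under MI-DP [2], and found that the second generally has the smaller relative objective error. Once $S$ is agreed upon, both act column by column. A party could instead quantize its column, or publish parities, higher moments or several sketches of different sizes. We ask whether anything of this kind improves on the two schemes of [1].

We make three contributions. First, we bound the error of both schemes under a bias-corrected learner and optimize the projection dimension (Theorem 1). Second, we prove a converse over all feature-wise mechanisms and all learners, whose constant matches for small $\epsilon$ and large $d$ (Theorem 2). It also gives the sharp constant for user-level concentrated privacy. Third, under variance-constrained MI-DP, we determine the trade-off at every privacy level for entry-wise, feature-wise and unrestricted releases of $X$ (Theorem 3).

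**Related work.** Wu et al. [3] study a multi-party model with a public seed, in which the responses are also private. They prove consistency of debiased additive noise and of a public projection. Minimax rates for data split by features are known for a single correlation [4], for two-party regression [5] and for covariance estimation [6]. Rates for entry-wise randomization appear in [7], and lower bounds for two-party inner products go back to [8]. Rates cannot separate mechanisms of the same order. To our knowledge, neither the optimal constant nor the optimality of a specific mechanism among all feature-wise ones was known. Secret projections [9], [10], which [1] also uses to reduce its noise, lie outside our model.

Our learners are the classical moment and instrumental-variable estimators [11], and the novelty is in the converse. It uses the van Trees inequality [12] and adapts two ideas of Hadar, Liu, Polyanskiy and Shayevitz [13]: shifting a correlation by common randomness, and replacing Gaussians by sums of signs.

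**Paper organization.** Section II sets up the problem and Section III states the results. Section IV proves them, with two calculations deferred to the appendices. Section V evaluates the formulas.

## II. Formulation and Background

Let $X\in\mathbb R^{n\times d}$ have columns $x_1,\dots,x_d$, and let $y\in\mathbb R^n$. Let $\theta^\star$ minimize $g(\theta):=\|X\theta-y\|^2$. Following [1], put
$$\eta:=\frac{g(\hat\theta)}{g(\theta^\star)}=1+\frac{\|X(\hat\theta-\theta^\star)\|^2}{g(\theta^\star)},\qquad r(y):=\frac{\|X\theta^\star\|}{\|X\theta^\star-y\|}.$$

We fix $d\ge3$, $\lambda\in(0,1)$, $r>0$ and $\epsilon>0$, and let $n\to\infty$. The class $\mathcal C_n(B)$ consists of the data sets with
$$|X_{ij}|\le B,\qquad \sigma_{\min}^2(X)\ge\lambda n,\qquad g(\theta^\star)>0,\qquad r(y)\le r .$$

**Definition 1 (Scheme).** A mechanism draws a public seed and releases a randomized function $M$ of $X$ and the seed. A learner computes $\hat\theta$ from $M$, $y$ and the seed. The mechanism is *feature-wise* if $M=(M_1,\dots,M_d)$, where $M_j$ is computed from $x_j$, the seed and independent private randomness. It is *entry-wise* if the same holds entry by entry.

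The mechanism does not see $y$, so one release serves every response. As in [1], privacy concerns $X$ only. We require it for every value of the seed.

**Definition 2 ($\epsilon$-MI-DP [2]).** A mechanism is $\epsilon$-MI-DP if $I(X_{ij};M\mid X^{-(i,j)})\le\epsilon$ bits for all $i,j$ and all laws of $X$ on $[-1,1]^{n\times d}$. Here $X^{-(i,j)}$ denotes the other entries.

**Definition 3 ($\epsilon$-MI-DP at all scales).** Let $\gamma:=2^{2\epsilon}-1$. A mechanism on $\mathbb R^{n\times d}$ is $\epsilon$-MI-DP at all scales if, whenever one entry $X_{ij}$ is random and the others are fixed,
$$I(X_{ij};M)\le\tfrac12\log_2(1+\gamma\operatorname{Var}X_{ij}).$$

Definition 3 implies Definition 2. It is the guarantee that the maximum-entropy argument of [1] gives for additive noise.

**Notation.** We measure a scheme by
$$\mathcal E_n(B):=n\sup_{(X,y)\in\mathcal C_n(B)}\mathbb E[\eta-1].$$
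The choice $B=1$ is the normalization of [1], and $B=\ln n$ also accommodates Gaussian features. The signal-to-noise ratio is $s:=\gamma\lambda$. We define
$$\Psi_{\rm ent}(s,r):=\frac{1+r^2}{s}+\frac{r^2}{s^2},\qquad \Psi_{\rm all}(s,r):=\frac1s,$$
$$\Psi_{\rm feat}(s,r):=\begin{cases}(1+r)^2/s-1,& s\le r,\\ \Psi_{\rm ent}(s,r),& s\ge r.\end{cases}$$
Note the identity
$$1+\Psi_{\rm ent}=\frac{(1+s)(r^2+s)}{s^2}=\frac{(1+r)^2}{s}+\Big(\frac rs-1\Big)^2.\tag{1}$$

## III. Privacy-Utility Trade-off

### A. Additive Noise and Random Projections

Let $S\in\mathbb R^{n'\times n}$ be a Gaussian matrix whose rows have been orthonormalized and multiplied by $\sqrt{n/n'}$. It is the public seed, and $S_i$ denotes its $i$-th column. For $n'=n$ take $S=I$, which gives the additive noise mechanism of [1]. With $N$ a standard Gaussian matrix, release
$$Z:=SX+\sigma N,\qquad \sigma^2:=\max_i\|S_i\|^2/\gamma.\tag{2}$$
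The learner forms $\hat A:=Z^TZ-n'\sigma^2I$ and $\hat b:=Z^TSy$, and outputs
$$\hat\theta:=\hat A^{-1}\hat b\ \text{ if }\sigma_{\min}(\hat A)\ge\lambda n/2,\qquad \hat\theta:=0\ \text{ otherwise}.\tag{3}$$

**Theorem 1 (Achievability).** *Mechanism (2) is feature-wise and $\epsilon$-MI-DP at all scales. If $n'/n\to\tau\in(0,1]$, then*
$$\limsup_n\mathcal E_n(\ln n)\le(d+1)\Big(\frac1\tau-1+\frac{1+r^2}{s}+\frac{\tau r^2}{s^2}\Big).$$
*The last factor equals $\Psi_{\rm ent}$ at $\tau=1$. Its minimum is $\Psi_{\rm feat}$, attained at $\tau=\min(1,s/r)$.*

### B. Arbitrary Feature-wise Mechanisms

**Theorem 2 (Optimality of Random Projection).** *Every sequence of feature-wise $\epsilon$-MI-DP schemes satisfies*
$$\liminf_n\mathcal E_n(1)\ge(d-2)\frac{(1+r)^2}{s}\big(1-6(1+r)^2\gamma\big).$$

Thus, for fixed $r$, projecting to $n'\approx\gamma\lambda n/r$ dimensions is optimal within a factor $1+O(1/d+\epsilon)$.

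A mechanism is user-level $\rho$-zCDP [14] if its output laws have Rényi divergence of order $a$ at most $a\rho$, for all $a>1$, on any two matrices in $[-1,1]^{n\times d}$ that differ in one row. For this notion the privacy parameter need not be small.

**Corollary 1.** *Fix $\rho>0$. The lower and upper limits of the smallest $\mathcal E_n(1)$ among feature-wise, user-level $\rho$-zCDP schemes both equal*
$$\frac{2(1+r)^2d^2}{\rho\lambda}\big(1+O_{\rho,r}(1/d)\big).$$
*Mechanism (2) with $\gamma=\rho/(2d)$ attains this value.*

### C. Every Privacy Level

**Theorem 3 (Exact Trade-offs).** *Let $\star\in\{\mathrm{ent},\mathrm{feat},\mathrm{all}\}$ denote the entry-wise, feature-wise or unrestricted mechanisms. Let $\mathcal E_n^\star$ be the infimum of $\mathcal E_n(\ln n)$ over schemes of this type that are $\epsilon$-MI-DP at all scales. For every $\epsilon>0$,*
$$(d-2)\Psi_\star(s,r)-1\le\liminf_n\mathcal E^\star_n\le\limsup_n\mathcal E^\star_n\le(d+1)\Psi_\star(s,r).$$

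The optimal error per feature therefore tends to $\Psi_\star$ as $d\to\infty$. This has three consequences.

- Additive Gaussian noise is the best entry-wise mechanism.
- Mixing users gains exactly $(r/s-1)_+^2$ per feature. It helps if and only if $s<r$.
- As $\epsilon\to0$, treating the features separately costs a factor $(1+r)^2$.

**Remark 1.** The converse explains why a projection appears. Privacy limits the total signal-to-noise ratio of a column, summed over $n$ orthogonal directions, to $ns$. A direction with ratio $z$ contributes at best information $z^2/((1+z)(r^2+z))$ about a coefficient. This is quadratic near zero, because two noisy columns must be multiplied. Information per unit cost peaks at $z=r$, so it is best to use $ns/r$ directions and discard the rest.

**Remark 2.** Under Definition 2 we obtain the sharp constant only as $\epsilon\to0$. We do not determine it for a fixed $\epsilon$ and entries confined to $[-1,1]$.

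## IV. Proofs

### A. Theorem 1

Fix all entries except $X_{ij}$. Then $Z$ is equivalent to the output of a scalar Gaussian channel with input $X_{ij}$, unit noise and power gain $\|S_i\|^2/\sigma^2\le\gamma$. The Gaussian capacity formula gives Definition 3. The utility bound is proved in Appendix A. ∎

### B. Theorem 2

We restrict the mechanism to matrices built from signs. Fix an integer $K\ge1$ and split $Kn$ indices into $n$ blocks of size $K$. Let $R\in\mathbb R^{n\times Kn}$ sum each block and divide by $\sqrt K$. We use inputs $X=R\Xi$ with $\Xi\in\{\pm1\}^{Kn\times d}$.

Let $P^\pm$ be the laws of $M$ when $\Xi_{ij}$ is set to $\pm1$ and the other signs are fixed. Write $dP^\pm=(1\pm u)\,d\bar P$, where $\bar P$ is their average, and put $\Delta_{ij}(\Xi):=\int u^2d\bar P$. We say that the mechanism has *budget* $\chi$ if
$$\frac1d\sum_j\Delta_{ij}(\Xi)\le\chi\quad\text{for all }i,\Xi.$$
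For a uniform sign $\Xi_{ij}$, with information in nats,
$$I(\Xi_{ij};M)=\int\frac{(1+u)\ln(1+u)+(1-u)\ln(1-u)}2\,d\bar P\ge\frac{\Delta_{ij}}2.\tag{4}$$

**Proposition 1.** *Fix $K$ and $\chi\in(0,1)$. Fix $t>0$ if $\star\in\{\mathrm{ent},\mathrm{feat}\}$, and $t=0$ if $\star=\mathrm{all}$. Put*
$$\bar s:=\frac{K\chi}{(1-\chi)^2},\qquad \Phi_\star:=\frac1{1+\Psi_\star(\bar s,t)}+\frac{\chi\bar s}{1-\chi}.$$
*There are sets $\mathcal G_n$ of data sets with $X=R\Xi$, on which $\sigma^2_{\min}(X)/n\to1$ and $r(y)\to t$ uniformly, such that all schemes of type $\star$ with budget $\chi$ satisfy*
$$\liminf_n\ n\sup_{\mathcal G_n}\mathbb E[\eta-1]\ge\frac{d-2}{\Phi_\star}-(d-1).$$

The proof rests on two lemmas about a single channel. Let $\xi$ be a uniform sign vector, and let $M$ be the output of any channel with input $\xi$. Put
$$u_i:=\mathbb E[\xi_i\mid M,\xi_{-i}],\quad\text{and assume}\quad \mathbb Eu_i^2\le\chi\ \text{ for all }i.$$
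Given $(\xi,M)$, draw independent signs $\zeta_i$ with means $c\xi_i$, where $c:=t/\sqrt{1+t^2}$. The vector
$$e:=\sqrt{1+t^2}\,\zeta-t\xi\tag{5}$$
then has conditionally independent coordinates of mean $0$ and variance $1$. For $\alpha\ge0$ with $\alpha t\le1$, define
$$h:=e-\alpha\xi,\qquad C:=\operatorname{Cov}\mathbb E[\xi\mid M],\qquad H:=\operatorname{Cov}\mathbb E[h\mid M,\zeta].$$

**Lemma 1 (One direction).** *Let $v$ be a unit vector and $z:=\mathbb E\langle v,u\rangle^2/(1-\chi)^2$. Then*
$$v^TCv\le\frac z{1+z},\qquad v^THv\le G(z)+\frac\chi{1-\chi},$$
*where $G(z):=1+\alpha^2-(\alpha+t)^2/(1+t^2+z)$.*

*Proof.* If $\mathbb E[\psi\mid\mathcal F]=0$, then Cauchy–Schwarz applied to $f-\mathbb E[f\mid\mathcal F]$ gives
$$\mathbb E\big(\mathbb E[f\mid\mathcal F]\big)^2\le\mathbb Ef^2-(\mathbb Ef\psi)^2/\mathbb E\psi^2.\tag{6}$$
Since $\mathbb E[u_i\mid\xi_{-i}]=0$, we have $\mathbb Eu_i\xi_k=0$ for $k\ne i$. Also $\mathbb Eu_i\xi_i=\mathbb Eu_i^2$. Put $D:=\sum_iv_i^2\mathbb Eu_i^2\le\chi$.

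For the first bound take $f=\langle v,\xi\rangle$ and $\psi=\langle v,\xi-u\rangle$. Then $\mathbb E[\psi\mid M]=0$ and $\mathbb Ef\psi=1-D$. Moreover
$$\mathbb E\psi^2=1-2D+\mathbb E\langle v,u\rangle^2\le(1-D)^2(1+z),$$
so (6) gives the claim.

For the second bound put
$$\psi_i:=(\xi_i-u_i)(1-t\xi_ie_i)=\xi_i-u_i-te_i(1-u_i\xi_i).$$
By (5), $1-t\xi_ie_i=1/(1+c\xi_i\zeta_i)$. This factor cancels the likelihood $(1+c\xi_i\zeta_i)/2$ of $\zeta_i$. So for bounded $\varphi$,
$$\mathbb E[\psi_i\varphi(M,\zeta)]=\frac12\sum_{a=\pm1}\mathbb E\big[(\xi_i-u_i)\varphi(M,a,\zeta_{-i})\big]=0,$$
because the law of $\zeta_{-i}$ given $(\xi,M)$ depends only on $\xi_{-i}$.

Now take $f=\langle v,h\rangle$ and $\psi=\sum_iv_i\psi_i$. Then $\mathbb Ef^2=1+\alpha^2$ and $\mathbb Ef\psi=-(\alpha+t)(1-D)$. Using $\mathbb E(1-u_i\xi_i)^2=1-\mathbb Eu_i^2$,
$$\mathbb E\psi^2=1-2D+\mathbb E\langle v,u\rangle^2+t^2(1-D)\le(1-D)^2\Big(1+z+\frac{t^2}{1-\chi}\Big).$$
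Hence (6) gives
$$v^THv\le1+\alpha^2-\frac{(\alpha+t)^2}{1+z+t^2/(1-\chi)}\le G(z)+\frac{t^2(\alpha+t)^2}{(1+t^2)^2}\cdot\frac{\chi}{1-\chi}.$$
Finally, $t(\alpha+t)\le1+t^2$. ∎

**Lemma 2 (Best allocation).** *Suppose the coordinates of $\xi$ form at most $n$ blocks of size at most $K$, and the channel depends only on the block sums. For $t>0$ and $p>0$, let $\alpha:=t/(p+t^2)$.*

1. *If $p=\max(\bar s,t)$, then $\operatorname{tr}(CH)\le n\Phi_{\rm feat}$.*
2. *If $p=\bar s$ and $\mathbb Euu^T$ is block diagonal, then $\operatorname{tr}(CH)\le n\Phi_{\rm ent}$.*
3. *For any $t\ge 0$, $\operatorname{tr}C\le n\Phi_{\rm all}$.*

*Proof.* By symmetry, $\mathbb E[\xi\mid M]$ is constant on blocks, so $C$ has rank at most $n$. Take orthonormal eigenvectors for its nonzero eigenvalues, and let $z_l$ be their values in Lemma 1. Then
$$\sum_lz_l\le\frac{\mathbb E\|u\|^2}{(1-\chi)^2}\le n\bar s.$$
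Concavity gives $\operatorname{tr}C\le n\bar s/(1+\bar s)$, which proves part 3.

Put $F(z):=zG(z)/(1+z)$. It is increasing, since $G$ is nonnegative and increasing. By Lemma 1,
$$\operatorname{tr}(CH)\le\sum_lF(z_l)+n\frac{\chi\bar s}{1-\chi}.\tag{7}$$
As a function of $\alpha$, $G(z)$ has minimum $z/(t^2+z)$, attained at $\alpha=t/(z+t^2)$. Therefore
$$F(z)\ge\phi(z):=\frac{z^2}{(1+z)(t^2+z)},$$
with equality at $z=p$. Hence also $F'(p)=\phi'(p)>0$.

In part 2, each block of $\mathbb Euu^T$ has trace at most $K\chi$, so every $z_l\le\bar s$. Thus $\sum_lF(z_l)\le n\phi(\bar s)$. Now use (1) and (7).

For part 1, let $L$ be the common tangent of $F$ and $\phi$ at $p$. The function $z/\phi(z)=z+1+t^2+t^2/z$ is minimal at $t$ and increasing afterwards. So $L(0)=\phi(p)-p\phi'(p)\ge0$, with equality if $p=t$.

The polynomial $(L-F)(z)\,(1+z)(1+t^2+z)$ is a cubic with a double root at $p$. Its leading and constant coefficients show that it equals
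$$(z-p)^2\Big(\phi'(p)z+\frac{(1+t^2)L(0)}{p^2}\Big).$$
Hence $F\le L$ on $[0,\infty)$, and $\sum_lF(z_l)\le nL(\bar s)$.

If $\bar s\ge t$, then $L(\bar s)=\phi(\bar s)$. Otherwise $L(\bar s)=\bar s\,\phi(t)/t=\bar s/(1+t)^2$. In both cases $L(\bar s)=1/(1+\Psi_{\rm feat}(\bar s,t))$. ∎

Appendix B shows that these traces bound a Fisher information, and deduces Proposition 1.

*Proof of Theorem 2.* We may assume $\gamma<1$, since otherwise the bound is negative. Take $K=1$. By (4), the mechanism has budget $2\epsilon\ln2\le\gamma$.

Choose $0<t<r$ and $\lambda<\lambda'<1$. Apply Proposition 1 with $\chi=\gamma$ to the first $\lceil\lambda'n\rceil$ users, and set the other rows and responses to zero. For large $n$ these data sets lie in $\mathcal C_n(1)$. Letting $t\uparrow r$ and $\lambda'\downarrow\lambda$, and using $d-1\le2(d-2)$, we get
$$\liminf_n\mathcal E_n(1)\ge\frac{d-2}\lambda\Big(\frac1{\Phi_{\rm feat}}-2\Big).$$
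By (1), $1+\Psi_{\rm feat}(\bar s,r)\ge(1+r)^2/\bar s$. Hence
$$\frac1{\Phi_{\rm feat}}-2\ge\frac{(1+r)^2}{\gamma}\Big(\frac{(1-\gamma)^3}{1+(1+r)^2\gamma}-2\gamma\Big)\ge\frac{(1+r)^2}\gamma\big(1-6(1+r)^2\gamma\big).\qquad∎$$

*Proof of Corollary 1.* Replacing a row changes $SX$ by at most $4d\gamma\sigma^2$ in squared Frobenius norm. So (2) is $2d\gamma$-zCDP [14], and Theorem 1 gives the upper bound.

For the converse, note that
$$D_{\rm KL}(P^+\|P^-)+D_{\rm KL}(P^-\|P^+)=\int2u\ln\frac{1+u}{1-u}\,d\bar P\ge4\Delta_{ij}.$$
Flip all signs in row $i$. For a feature-wise mechanism the divergences add over features, so $4\sum_j\Delta_{ij}\le2\rho$. The budget is therefore $\rho/(2d)$, and the proof of Theorem 2 applies with this value of $\gamma$. ∎

### C. Theorem 3

*Converse.* Choose $\lambda'>\lambda$ and $K>\gamma\lambda'$, and give the mechanism the input $\sqrt{\lambda'}R\Xi$. Rescaling $X$, with the inverse rescaling of $\hat\theta$, changes neither $\eta$ nor $r(y)$.

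One uniform sign gives its entry variance $\lambda'/K$. By Definition 3 and (4), the budget is $\chi=\gamma\lambda'/K$. For $t<r$ and large $n$, the rescaled $\mathcal G_n$ lies in $\mathcal C_n(\ln n)$.

Apply Proposition 1. Then let $K\to\infty$ and $\lambda'\downarrow\lambda$, and for the first two types let $t\uparrow r$. We get $1/\Phi_\star\to1+\Psi_\star(s,r)$, which proves the lower bound.

*Achievability.* Theorem 1 covers the first two types. For the third, put $\gamma_2=\gamma/\sqrt n$ and $\gamma_1=\gamma-\gamma_2$. With $N'$ an independent standard Gaussian matrix, release
$$Z:=X+\gamma_1^{-1/2}N,\qquad\hat A:=Z^TX+\sigma'N',\tag{8}$$
where $\gamma_2\sigma'^2$ is the largest squared row norm of $Z$. The feature holders can do this in two public rounds. The learner uses (3) with $\hat b=Z^Ty$.

Let one entry have variance $V$. Given $Z$, its mean conditional variance is at most $V/(1+\gamma_1V)$, and $\hat A$ is a Gaussian channel with power gain at most $\gamma_2$. By the chain rule and Jensen's inequality, the leakage is at most
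$$\tfrac12\log_2(1+\gamma_1V)+\tfrac12\log_2\Big(1+\frac{\gamma_2V}{1+\gamma_1V}\Big)=\tfrac12\log_2(1+\gamma V).$$
Appendix A shows that this scheme has $\limsup\mathcal E_n(\ln n)\le d/s$. ∎

## V. Numerical Results

The table evaluates the formulas of Theorem 3. It involves no simulation.

| $r$ | $s$ | $\Psi_{\rm ent}$ | $\Psi_{\rm feat}$ | $\Psi_{\rm all}$ | optimal $n'/n$ |
|---|---|---|---|---|---|
| 1 | 0.01 | 10200 | 399 | 100 | 1/100 |
| 1 | 0.1 | 120 | 39 | 10 | 1/10 |
| 1 | 1 | 3 | 3 | 1 | 1 |
| 3 | 0.1 | 1000 | 159 | 10 | 1/30 |
| 3 | 1 | 19 | 15 | 1 | 1/3 |

The optimal dimension grows with $\epsilon$ until it reaches $n$. The experiments of [1] show the same trend for an uncorrected learner.

## Appendix A: Utility of the Mechanisms

All estimates are uniform over $\mathcal C_n(\ln n)$. Put $A:=X^TX$, $U:=XA^{-1/2}$ and $e^\star:=y-X\theta^\star$. Scale $y$ so that $\|e^\star\|=1$. Then $U^Te^\star=0$ and $\|\theta^\star\|^2\le r^2/(\lambda n)$. Define
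$$\Gamma:=A^{-1/2}(\hat b-\hat A\theta^\star),\qquad W:=A^{-1/2}\hat AA^{-1/2}-I.$$

**Reduction to $\Gamma$.** For mechanism (2), with $P:=S^TS$,
$$W=U^T(P-I)U+\sigma\big(U^TS^TNA^{-1/2}+A^{-1/2}N^TSU\big)+\sigma^2A^{-1/2}(N^TN-n'I)A^{-1/2}.$$
For mechanism (8),
$$W=\gamma_1^{-1/2}A^{-1/2}N^TU+\sigma'A^{-1/2}N'A^{-1/2}.$$
For a unit vector $v$ and $n'<n$, the variable $(n'/n)\|Sv\|^2$ has the law $\mathrm{Beta}(n'/2,(n-n')/2)$. Since $d$ is fixed, Beta, Gaussian and chi-square tail bounds give $\|W\|\le n^{-1/4}$ except with probability $n^{-\omega(1)}$. For (8) we also use that $\sigma'=O(n^{1/4}\ln n)$ outside an event of such probability.

When $\|W\|\le n^{-1/4}$, the test in (3) passes and $\eta-1=\|(I+W)^{-1}\Gamma\|^2$. In every case
$$\eta-1\le r^2+\big(2\|A\|/(\lambda n)\big)^2\|\Gamma\|^2,$$
and the formulas below show that $\mathbb E\|\Gamma\|^4\le n^{O(1)}$. By Cauchy–Schwarz,
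$$\mathbb E[\eta-1]\le(1+o(1))\,\mathbb E\|\Gamma\|^2+o(1/n).$$

**Mechanism (2).** We have
$$\Gamma=U^TPe^\star+\sigma\big(A^{-1/2}N^TSe^\star-U^TS^TN\theta^\star\big)-\sigma^2A^{-1/2}(N^TN-n'I)\theta^\star.$$
Given $S$, the three terms are orthogonal in $L^2$. The variables $\gamma\sigma^2$, $\|Se^\star\|^2$ and $\operatorname{tr}(U^TPU)/d$ are at most $n/n'$ and tend to $1$ in probability.

*First term.* The matrix $\Pi:=(n'/n)P$ is a uniform orthogonal projector of rank $n'$. The identity $\sum_k\Pi_{1k}^2=\Pi_{11}$ and the Beta moments give
$$\mathbb E\Pi_{12}^2=\frac{n'(n-n')}{n(n-1)(n+2)}.$$
By rotation invariance, $n\,\mathbb E\|U^TPe^\star\|^2\to d(1/\tau-1)$.

*Second term.* Its conditional second moment is
$$\sigma^2\Big(\|Se^\star\|^2\operatorname{tr}A^{-1}+\|\theta^\star\|^2\operatorname{tr}(U^TPU)-2\langle A^{-1/2}\theta^\star,U^TPe^\star\rangle\Big).$$
The inner product is $O(n^{-3/2})$ in $L^1$. So $n$ times the expectation is at most $d(1+r^2)/s+o(1)$.

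*Third term.* The vector $(N^TN-n'I)\theta^\star$ has covariance $n'(\|\theta^\star\|^2I+\theta^\star\theta^{\star T})$. So $n$ times the second moment of this term is at most $(d+1)\tau r^2/s^2+o(1)$.

Adding the three bounds proves Theorem 1.

**Mechanism (8).** Here $\Gamma=A^{-1/2}(\gamma_1^{-1/2}N^Te^\star-\sigma'N'\theta^\star)$, and $\mathbb E\sigma'^2=O(\sqrt n\ln^2n)$. Therefore
$$n\,\mathbb E\|\Gamma\|^2\le\frac d\lambda\Big(\frac1{\gamma_1}+\frac{r^2\,\mathbb E\sigma'^2}{\lambda n}\Big)\to\frac ds.\qquad∎$$

## Appendix B: Proof of Proposition 1

We fix the seed in Steps 1–4. All error terms are uniform over schemes, so the resulting bound can be averaged over the seed. Choose $\alpha$ as in Lemma 2, or $\alpha=0$ if $\star=\mathrm{all}$.

**Step 1: The prior.** Pick a feature $\ell$ uniformly. A single row consists of $\xi\in\{\pm1\}^d$ and a sign $\zeta$. Put $e=\sqrt{1+t^2}\,\zeta-t\xi_\ell$ and $h=e-\alpha\xi_\ell$. For $\beta=(a_j,b_j)_{j\ne\ell}$, define
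$$p_\beta(\xi,\zeta):=2^{-d-1}(1+c\xi_\ell\zeta)\Big(1+\sum_{j\ne\ell}\xi_j(a_j\xi_\ell+b_je)\Big).$$
For small $\beta$ this is a positive probability mass function. Each sign is uniform, $\mathbb Ee^2=1$ and $\mathbb E\xi_\ell e=0$. For $j\ne\ell$ we have $\mathbb E\xi_j\xi_\ell=a_j$ and $\mathbb E\xi_je=b_j$. All other pairs of features are uncorrelated.

Fix $\mu\in(0,1)$. Draw the coordinates of $\beta$ independently, with density proportional to $\cos^2(\mu\sqrt n\,x/2)$ on $|x|\le\pi/(\mu\sqrt n)$. This density has Fisher information $\mu^2n$.

Draw $Kn$ independent rows from $p_\beta$. From now on $\zeta,e,h$ denote the resulting vectors, and $\xi_j$ is the $j$-th column of $\Xi$. Set
$$X:=R\Xi,\qquad w:=Re,\qquad y:=tx_\ell+w=\sqrt{1+t^2}\,R\zeta,\qquad T:=X^Tw/n.$$

**Step 2: Fisher information.** Let $\partial$ be the derivative that moves $(a_j,b_j)$ in the direction $(-\alpha,1)$. Let $I_{j\ell}(\beta)$ be the Fisher information of $(M,\zeta)$ for $\partial$. The law of $(M,\zeta)$ is a finite mixture with positive weights that are polynomial in $\beta$, so we may differentiate freely. We claim that
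$$\frac1{d(d-1)}\sum_{j\ne\ell}\mathbb EI_{j\ell}\le\frac d{d-1}\,n\Phi_\star+o(n),\tag{9}$$
where the sum is over ordered pairs.

Put $\delta:=n^{-1/4}$. Since $p_\beta$ is affine in $\beta$,
$$p_\beta=(1-\delta)p_0+\delta p_{\beta/\delta},$$
and $p_{\beta/\delta}$ is a probability mass function for large $n$. Let $Q$ be the random set of rows drawn from the second component. Its law does not depend on $\ell$ or $\beta$.

For one row, $\partial p_\beta=p_0\,\xi_jh$. Hence, for bounded $\varphi(M,\zeta)$,
$$\partial\,\mathbb E_\beta\varphi=\frac{\mathbb E_\beta[\varphi\Lambda]}{1-\delta},\qquad\Lambda:=\sum_{i\notin Q}\Xi_{ij}h_i.$$
The score is thus $\mathbb E_\beta[\Lambda\mid M,\zeta]/(1-\delta)$. Conditioning further on $Q$ and on the rows in $Q$ can only increase its second moment. The remaining rows then have law $p_0$. For the rest of this step, vectors are restricted to those rows.

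*Feature-wise and entry-wise mechanisms.* Under this conditioning, the pairs $(\xi_k,M_k)$ for $k\ne\ell$ and the triple $(\xi_\ell,\zeta,M_\ell)$ are mutually independent. The conditional mean of $\Lambda$ is therefore
$$\big\langle\mathbb E[\xi_j\mid M_j],\ \mathbb E[h\mid M_\ell,\zeta]\big\rangle.$$
Its second moment is $\operatorname{tr}(C_jH_\ell)$, where $C_j\preceq I$ and $H_\ell\preceq(1+\alpha^2)I$ are the covariances of the two centered factors.

Given $Q$, the matrix $C_j$ depends only on the signs of column $j$ in $Q$, and $H_\ell$ only on those of column $\ell$. These two sign vectors are uniform, with independent coordinate pairs of correlation $a_j/\delta$. The Walsh expansion gives $|\operatorname{Cov}(f,f')|\le(|a_j|/\delta)\|f\|_2\|f'\|_2$ for a function $f$ of the first and a function $f'$ of the second. Summing over matrix entries and using Cauchy–Schwarz,
$$\mathbb E_\beta[\operatorname{tr}(C_jH_\ell)\mid Q]\le\operatorname{tr}(\bar C_j\bar H_\ell)+\frac{|a_j|}\delta(1+\alpha^2)Kn.$$
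Here bars denote averages over uniform signs in $Q$. The last term is $O(n^{3/4})$.

The mechanism does not see $y$, so $\bar C_j$ does not depend on $\ell$. Put $C:=\frac1d\sum_j\bar C_j$ and $H:=\frac1d\sum_\ell\bar H_\ell$. Since $\operatorname{tr}(\bar C_j\bar H_j)\ge0$,
$$\sum_{j\ne\ell}\operatorname{tr}(\bar C_j\bar H_\ell)\le d^2\operatorname{tr}(CH).$$

These $C$ and $H$ are the matrices of Lemma 2 for the following channel. It picks a uniform feature $J$, completes its input with uniform signs on $Q$, and outputs $J$, those signs and $M_J$. The budget gives $\mathbb Eu_i^2\le\chi$, and the channel depends only on block sums. For an entry-wise mechanism, the $u_i$ in different blocks are independent and centered given $J$, so $\mathbb Euu^T$ is block diagonal. Parts 1 and 2 of Lemma 2 now give (9).

*Unrestricted mechanisms.* Here $t=\alpha=0$. So outside $Q$, the vector $h=\zeta$ is uniform and independent of $(\Xi,M)$. Condition also on all columns other than $j$. The second moment becomes $\operatorname{tr}C_j$, where $C_j$ is the covariance of the conditional mean of $\xi_j$ given $M$ and those columns.

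Keep the rows in $Q$ fixed. Apply part 3 of Lemma 2 to the channel that inserts its input as a uniformly chosen column $J$, draws the other columns uniformly, and outputs them with $J$ and $M$. This gives $\sum_j\operatorname{tr}C_j\le dn\Phi_{\rm all}$, and (9) follows.

**Step 3: Estimating $b_j$.** Let $\hat T_j$ be $\hat\theta_j$ clipped to $[-1,1]$. For a given $\ell$, put $\mathcal R_{j\ell}:=n\,\mathbb E(\hat T_j-b_j)^2$. In any direction that moves $b_j$ at unit speed, integration by parts in $\beta$ gives
$$\mathbb E\big[(\hat T_j-b_j)(\text{score}+\text{prior score})\big]=1.\tag{10}$$
The two scores are orthogonal. With the direction $\partial$, Cauchy–Schwarz yields the van Trees bound
$$\mathcal R_{j\ell}\ge\frac{n}{\mathbb EI_{j\ell}+(1+\alpha^2)\mu^2n}.$$
By (9) and convexity,
$$\frac1{d(d-1)}\sum_{j\ne\ell}\mathcal R_{j\ell}\ge\Big(\frac{d\,\Phi_\star}{d-1}+(1+\alpha^2)\mu^2\Big)^{-1}-o(1).\tag{11}$$

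**Step 4: Estimating $T_j$.** Use (10) again, with observation $(X,y,M)$ and direction $\partial/\partial b_j$. The score is that of $(X,y)$, which is a sum over $n$ independent rows taking values in a fixed finite set.

At $\beta=0$, the score of row $i$ is the conditional mean of $\sum_k\Xi_{kj}e_k$ over its block. Under $p_0$, column $j$ is exchangeable and independent of the other columns and of $\zeta$. So this conditional mean is $X_{ij}w_i$.

The score of a row is smooth in $\beta$, and $\mathbb E_\beta X_{ij}w_i=b_j$. Hence the full score differs from $n(T_j-b_j)$ by a sum of $n$ independent centered terms, each $O(n^{-1/2})$. This sum is $O(1)$ in $L^2$, so (10) gives
$$n\,\mathbb E[(\hat T_j-b_j)(T_j-b_j)]\le1+(\mu+o(1))\sqrt{\mathcal R_{j\ell}}.$$
Also $n\,\mathbb E(T_j-b_j)^2\to1$. Expanding the square and using $2\sqrt{\mathcal R}\le\mathcal R+1$,
$$n\,\mathbb E(\hat T_j-T_j)^2\ge(1-\mu-o(1))\,\mathcal R_{j\ell}-1-\mu-o(1).\tag{12}$$

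**Step 5: Relative error.** Let $\mathcal G_{n,\ell}$ consist of the data sets above for which
$$\|X^TX/n-I\|,\qquad \|T\|,\qquad \big|\|w\|^2/n-1\big|$$
are all at most $n^{-1/4}$. Let $\mathcal G_n:=\bigcup_\ell\mathcal G_{n,\ell}$. By Hoeffding's inequality, given $\ell$, the data fall outside $\mathcal G_{n,\ell}$ with probability $e^{-\Omega(\sqrt n)}$.

The vector $\theta^\star$ equals $(X^TX/n)^{-1}T$ with $t$ added to coordinate $\ell$. So on $\mathcal G_{n,\ell}$ we have $\sigma^2_{\min}(X)/n\to1$, $g(\theta^\star)/n\to1$ and $r(y)\to t$ uniformly. There we also have
$$\eta-1\ge(1-o(1))\|\hat\theta-\theta^\star\|^2,$$
and $|\theta^\star_j|\le1$ for $j\ne\ell$, so clipping does not increase the error. It follows that on $\mathcal G_{n,\ell}$,
$$\Big(\sum_{j:\,j\ne\ell}(\hat T_j-T_j)^2\Big)^{1/2}\le(1+o(1))\sqrt{\eta-1}+2n^{-1/4}\|T\|.$$
Outside $\mathcal G_{n,\ell}$ the left side is bounded by a constant. Moreover $\mathbb E\|T\|^2=O(1/n)$.

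Take $L^2$ norms over the prior, the seed and the mechanism, and combine with (11) and (12). Letting $n\to\infty$ and then $\mu\to0$ gives
$$\liminf_n\ n\sup_{\mathcal G_n}\mathbb E[\eta-1]\ge(d-1)\Big(\frac{d-1}{d\,\Phi_\star}-1\Big)\ge\frac{d-2}{\Phi_\star}-(d-1).\qquad∎$$
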